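# Near-Optimal Approximate Solutions for Stochastic Multi-Dimensional Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-preemptive sequencing of jobs whose components run on dedicated machines and have independent random processing times. The objective is the expected total weighted completion time. Let $D$ bound the number of components of a job. For arbitrary explicitly given finite distributions, we compute in polynomial time a policy within a factor $O(\log D/\log\log D)$ of the best adaptive policy. The ratio does not depend on the variances, and the machines need not communicate. We also prove that, for every $\varepsilon>0$ and every sufficiently large constant $D$, it is NP-hard to approximate the optimal cost within $(\log D)^{1-\varepsilon}$, even with unit weights and two-point distributions. Thus, unless P = NP, randomness raises the approximation threshold of the problem from $2$ to $(\log D)^{1-o(1)}$.

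## 1 Problem Description

An assembled product is ready when the last of its parts is ready. If each kind of part is made on its own machine, an order for the product is a vector of processing times. Sequencing such orders is known as vector job scheduling, order scheduling, or the concurrent open shop. The deterministic problem is well understood. The total weighted completion time can be approximated within a factor $2$ (Garg et al., 2007; Mastrolilli et al., 2010), and every smaller constant is NP-hard to achieve (Sachdeva and Saket, 2013).

Patkar, Poojari and Porwal (2005) considered random processing times on $m$ machines. Measured against the best fixed order common to all machines, they gave a greedy guarantee of $m$, and an LP based guarantee of $2m$ for explicitly listed scenarios. They left open how to extend the LP approach to general independent processing times. The obstacle they identified is that an expected completion time is the expectation of a maximum of sums.

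The usual benchmark in stochastic scheduling is stronger than a fixed order: it is the best adaptive policy (Möhring et al., 1999). Applying the optimal single machine rule of Rothkopf (1966) on each machine gives ratio $D\le m$ against this benchmark, since a maximum is at most a sum. We know of no earlier distribution-independent ratio of smaller order. For the related co-flow model, Mao et al. (2018) give a ratio that grows with $m$ and with the coefficients of variation. Their formulation uses the maximum of the expected completion times of the components.

We determine the best possible ratio up to a factor $(\log D)^{o(1)}$, assuming P ≠ NP. Section 2 disposes of the restricted problem with one common order, where the factor $2$ essentially survives. Section 3 gives ratio $O(\log D/\log\log D)$ against adaptive policies, for independent processing times (Theorem 2). Section 4 proves the nearly matching hardness result (Theorem 3).

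Several ingredients are borrowed. The ordering variables are those of Potts (1980). Building a list from the back follows Lawler (1973), and geometric rounds appear in (Hall et al., 1997). Treating exceptionally large processing times separately is standard in stochastic load balancing (Kleinberg et al., 2000; Gupta et al., 2021), where it has also been used against an adaptive optimum (Eberle et al., 2023). Claim 2 below is an inequality of that kind. The main new steps are the rounding argument of Claim 4 and the construction of Section 4.2.

### 1.1 Problem definition

INDICES

- $i,j,l$ = indices over the $n$ jobs.
- $k$ = index over the $m$ machines.

DATA

- $w_j>0$ = weight of job $j$.
- $M_j$ = machines on which job $j$ has a component, with $1\le |M_j|\le D$. We take $D\ge3$.
- $J^k$ = jobs having a component on machine $k$.
- $P_j^k\ge0$ = random processing time of that component, with mean $\mu_j^k$.

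VARIABLES

- $C_j^k$ = completion time of job $j$ on machine $k$.
- $C_j=\max_{k\in M_j}C_j^k$ = completion time of job $j$.

OBJECTIVE

- Minimise $E[\sum_j w_jC_j]$.

CONSTRAINTS

- A machine processes one component at a time, without interruption.

Unless stated otherwise, all the $P_j^k$ are independent, and each is given by a finite list of rational values and probabilities.

### 1.2 Terms

A *policy* decides when to start each component. It may leave machines idle, use random bits, and use everything observed so far on all machines. It learns nothing about the realised length of a component before starting it. OPT is the infimum of the expected cost over all policies. We only consider policies of finite expected cost.

We write $i\preceq_k j$ if $i=j$ or machine $k$ starts $i$ before $j$. An *aligned schedule* runs one fixed order on every machine, without idling. For deterministic data, some aligned schedule is optimal. This fails for random data.

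**Claim 1.** *The best aligned schedule can cost at least $(m/8)\,\mathrm{OPT}$.*

*Proof.* Take $m$ jobs of unit weight. Let $P_j^j=m$ with probability $1/m$ and $0$ otherwise, and let $P_j^k=1/m$ for $k\ne j$. If each machine $j$ takes job $j$ last, then $C_j\le 1+P_j^j$, so $\mathrm{OPT}\le2m$. In an aligned schedule, the job in position $i$ has expected completion time at least $m(1-(1-1/m)^i)\ge i/2$. The total is at least $m^2/4$. ∎

## 2 Approximate solutions to the aligned problem

In this section every job has a component, possibly of length zero, on every machine, as in (Patkar et al., 2005). Suppose first that the joint distribution is an arbitrary explicit list of scenarios. Minimise $\sum_jw_jT_j$ subject to

$$
\delta\ge0,\qquad \delta_{jj}=1,\qquad \delta_{ij}+\delta_{ji}=1\ \ (i\ne j),\qquad T_j\ge E\Big[\max_k\sum_i\delta_{ij}P_i^k\Big].
$$

With one auxiliary variable for each job and scenario, this is an LP relaxation of the aligned problem. Order the jobs by nondecreasing $T_j$.

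Let $S$ be the prefix ending with $j$. Let $k^*$ be the random machine on which $S$ has the largest load, and put $y_i=E[P_i^{k^*}]$. Then $y(S)=\sum_{i\in S}y_i=E[C_j]$, and

$$
T_j\ge T_l\ge\sum_{i\in S}\delta_{il}y_i\qquad(l\in S).
$$

As in (Hall et al., 1997), multiply by $y_l$ and sum over $l\in S$. This gives $y(S)T_j\ge y(S)^2/2$, so $E[C_j]\le2T_j$.

For independent processing times we sample scenarios. Let $N$ be the number of components of positive mean, and let $Z=N^{-1}\sum P_i^k/\mu_i^k$, summed over these components. Draw $P$ from its distribution reweighted by $Z$: choose one of the $N$ components uniformly, draw it with probabilities biased by size, and draw the others as usual. Use $P/Z$ as a scenario.

For a set $S$, the quantity $\max_k\sum_{i\in S}P_i^k/Z$ then has mean $f(S)$, the true expected maximum load of $S$. It is at most $N\max_k\sum_{i\in S}\mu_i^k\le Nf(S)$. By Chernoff's bound, $O(Nn/\varepsilon^2)$ scenarios preserve all $2^n$ values $f(S)$ within $1\pm\varepsilon$, with probability at least $1-2^{-n}$. These values determine the cost of every aligned schedule.

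**Theorem 1.** *Suppose every job has a component on every machine. For explicitly listed scenarios, the best aligned schedule can be approximated within a factor $2$ in polynomial time. For independent processing times, it can be approximated within $2+\varepsilon$, with probability at least $1-2^{-n}$, in time polynomial in the input size and $1/\varepsilon$.*

## 3 Approximate solutions to the adaptive problem

Components that are identically zero can be done at time $0$. We omit them, and assume that $\mu_j^k>0$.

### 3.1 Linear programming based analysis

Define $g_i^k(t)=E[(P_i^k-t)^+]$. This is a deterministic, nonincreasing function of $t$. In the next claim it is evaluated at a random argument.

**Claim 2.** *For every policy and every job $j$,*

$$
E\Big[\sum_{k\in M_j}\ \sum_{i\preceq_k j}g_i^k(C_j)\Big]\le E[C_j].\tag{1}
$$

*Proof.* List the components of all machines in the order in which the policy starts them, taking simultaneous starts in the order of the decisions. Let $\mathcal F_a$ record the random bits of the policy, together with the identities and full processing times of the first $a$ components. These data determine everything observed before the next start. Hence they determine the next component $(i,k)$, and given $\mathcal F_a$ its processing time has its original distribution.

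Call $(i,k)$ *relevant* if $k\in M_j$ and $i\preceq_k j$. Whether the next component is relevant is also determined by $\mathcal F_a$. Let $Z_a$ be the largest processing time of a relevant component among the first $a$, or $0$ if there is none. Always $Z_a\le C_j$.

If the next component is not relevant, then $Z_{a+1}=Z_a$. If it is relevant, then

$$
E[Z_{a+1}-Z_a\mid\mathcal F_a]=g_i^k(Z_a)\ge g_i^k(C_j).
$$

Take expectations and sum over $a$. ∎

**Formulation.** The variable $T_j$ stands for $E[C_j]$. For $i,j\in J^k$, the variable $\delta_{ij}^k$ stands for $\Pr(i\preceq_k j)$. We minimise $\sum_jw_jT_j$ subject to

$$
\delta_{ij}^k\ge0,\qquad\delta_{jj}^k=1,\qquad\delta_{ij}^k+\delta_{ji}^k=1\quad(i\ne j),\tag{2a}
$$

$$
\delta_{lj}^k\le\delta_{li}^k+\delta_{ij}^k\qquad(i,j,l\in J^k),\tag{2b}
$$

$$
\sum_{i\in J^k}\mu_i^k\delta_{ij}^k\le T_j\qquad(j\in J^k),\tag{2c}
$$

$$
\sum_{k\in M_j}\sum_{i\in J^k}E\big[(\delta_{ij}^kP_i^k-T_j)^+\big]\le T_j\qquad(1\le j\le n).\tag{2d}
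$$

Each expectation involves a single processing time. Introducing a variable for each positive part therefore gives an LP of polynomial size. The triangle inequalities (2b) are dispensable in the deterministic problem, but our rounding depends on them.

**Claim 3.** *The optimal value of (2) is at most OPT.*

*Proof.* Give the variables their intended values under any policy. Constraints (2a) and (2b) hold for each realised order, and hence on average. Whether $i\preceq_k j$ is decided before anything is learned about $P_i^k$, so this event is independent of $P_i^k$. This gives (2c). Finally, for every fixed number $p\ge0$,

$$
E\big[\mathbf 1\{i\preceq_k j\}(p-C_j)^+\big]\ge(\delta_{ij}^kp-T_j)^+.
$$

Average $p$ over the distribution of $P_i^k$, sum over $i$ and $k$, and apply (1). This gives (2d). ∎

### 3.2 Greedy construction of the lists

Fix a feasible solution of (2). Let $\kappa\ge2$ be the least integer with $\kappa^\kappa\ge D$, so that $\kappa=O(\log D/\log\log D)$. Put $\beta=48$ and $\alpha=\beta\kappa$. Give job $j$ on machine $k$ the *allowance*

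$$
x_j^k=\frac{T_j}{D}+\sum_{i\in J^k}E\big[(\delta_{ij}^kP_i^k-T_j)^+\big].
$$

By (2d),

$$
\sum_{k\in M_j}x_j^k\le2T_j.\tag{3}
$$

We will run machine $k$ so that job $j$ exceeds a deadline $O(\alpha T_j)$ by only $O(\alpha x_j^k)$ in expectation.

Fix $k$, and drop it from $P,\mu,\delta$ and $x$. For $S\subseteq J^k$ define

$$
H_S(t)=\sum_{i\in S}E\big[P_i\mathbf 1\{P_i>t\}\big],\qquad \mu(S)=H_S(0).
$$

The next claim says that every set contains a job that can safely be placed last.

**Claim 4.** *For every nonempty $S\subseteq J^k$ and every $\tau>0$, at least one of the following holds.*

- **(A)** *Some $j\in S$ with $T_j>\tau$ satisfies $H_S(\alpha T_j)\le\alpha x_j$.*
- **(B)** *We have $\mu(S)\le\beta\tau$, and some $j\in S$ with $T_j\le\tau$ satisfies $H_S(\beta\tau)\le\beta x_j$.*

*Proof.* Suppose that both fail, and write $H=H_S$. We will find a walk that contradicts (2b).

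*Distances.* Put $\rho(j,i)=\delta_{ij}$. For a probability distribution $\nu$ on $S$, put $\rho(j,\nu)=\sum_i\nu(i)\rho(j,i)$. By (2b),

$$
\rho(j,\nu)\le\rho(j,i)+\rho(i,\nu).\tag{4}
$$

For every $j$ and $\nu$ there is an $i\in S$ with

$$
\rho(j,i)\le2\rho(j,\nu)\qquad\text{and}\qquad\rho(i,\nu)\ge\tfrac14.\tag{5}
$$

To see this, let $Q=\{i\in S:\rho(i,\nu)<1/4\}$. If $\nu(Q)>0$, then (2a) gives

$$
\tfrac12\nu(Q)^2\le\sum_{i,l\in Q}\nu(i)\nu(l)\delta_{li}\le\sum_{i\in Q}\nu(i)\rho(i,\nu)<\tfrac14\nu(Q).
$$

Thus $\nu(Q)<1/2$ in all cases. The job $i\in S\setminus Q$ minimising $\rho(j,i)$ satisfies (5).

Whenever $H(t)>0$, define the distribution $\nu_t(i)=E[P_i\mathbf 1\{P_i>t\}]/H(t)$. Then

$$
\rho(j,\nu_0)\le\frac{T_j}{\mu(S)},\qquad\quad \rho(j,\nu_t)\le\frac{T_j}{t}+\frac{x_j}{H(t)}\quad(t>0).\tag{6}
$$

The first bound follows from (2c). For the second, take expectations in

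$$
(\delta_{ij}P_i-T_j)^+\ge(\delta_{ij}-T_j/t)\,P_i\mathbf 1\{P_i>t\}
$$

and sum over $i\in S$.

*Types.* We give each $j\in S$ a type and a number $t_j$ with $H(t_j)>0$.

1. Jobs with $T_j\le\tau$ have type *urgent*. If $\mu(S)>\beta\tau$, they all get $t_j=0$. Otherwise they all get $t_j=\beta\tau$, and $H(t_j)>\beta x_j$ because (B) fails. In both cases $\rho(j,\nu_{t_j})\le2/\beta$.

2. Jobs with $T_j>\tau$ and $\mu(S)\ge\alpha T_j$ have type *crowded*. They get $t_j=0$, and $\rho(j,\nu_{t_j})\le1/\alpha$.

3. Every other job gets $t_j=\alpha T_j$. Since (A) fails,
$$
t_j/D\le\alpha x_j<H(t_j)\le\mu(S)<t_j.
$$
Its type is the integer $\lfloor\log_\kappa(t_j/H(t_j))\rfloor\in\{0,\dots,\kappa-1\}$, and $\rho(j,\nu_{t_j})\le2/\alpha$.

If $j$ and $l$ have the same type, then

$$
\rho(j,\nu_{t_l})\le2/\beta.\tag{7}
$$

For the first two types this holds because $t_l=t_j$. For an integer type, the ratios $t_j/H(t_j)$ and $t_l/H(t_l)$ are within a factor $\kappa$. Since $H$ is nonincreasing, $t_j,t_l$ are then within a factor $\kappa$, and so are $H(t_j),H(t_l)$. Now (6) gives the bound $2\kappa/\alpha=2/\beta$.

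*The walk.* Start at any $j_0\in S$. Given $j_h$, put $\nu^h=\nu_{t_{j_h}}$, and choose $j_{h+1}$ by applying (5) to $j_h$ and $\nu^h$. Stop at the first index $b$ for which $j_b$ has the type of an earlier job $j_a$.

The jobs $j_{a+1},\dots,j_{b-1}$ have distinct types. By (4), (5) and (7),

$$
\frac14\le\rho(j_{a+1},\nu^a)\le\sum_{h=a+1}^{b-1}\rho(j_h,j_{h+1})+\rho(j_b,\nu^a)
\le2\Big(\frac2\beta+\frac1\alpha+\frac{2\kappa}{\alpha}\Big)+\frac2\beta\le\frac{11}{48}.
$$

This is a contradiction. ∎

**The lists.** Let $\tau_r=2^r\min_jT_j$ for $r\ge0$, and let $r^*$ be the least index with $\tau_{r^*}\ge\max_jT_j$. Put $A_{r^*}=J^k$. For $r=r^*-1,\dots,0$, obtain $A_r$ from $A_{r+1}$ by deleting, for as long as possible, a job that satisfies (A) for the current set and $\tau=\tau_r$.

Next order each $A_r$ from the back. Apply Claim 4 with $\tau=\tau_r$ to the jobs not yet placed, and put the job it supplies last among them. For $r>r^*$, reuse the list $A_{r^*}$. Put $A_{-1}=\emptyset$.

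Let $A_r(j)$ be the prefix of the list $A_r$ that ends with $j$. The sets $A_r$ increase with $r$, and $A_r$ contains every $j\in J^k$ with $T_j\le\tau_r$. Moreover,

$$
\mu(A_r)\le\beta\tau_r,\tag{8a}
$$

$$
H_{A_r}(\alpha T_j)\le\alpha x_j\qquad\text{if } j\in J^k\setminus A_r,\tag{8b}
$$

$$
H_{A_r(j)}(\alpha T_j)\le\alpha x_j\qquad\text{if } j\in A_r\text{ and }T_j>\tau_r,\tag{8c}
$$

$$
H_{A_r(j)}(\beta\tau_r)\le\beta x_j\qquad\text{if } j\in A_r\text{ and }T_j\le\tau_r.\tag{8d}
$$

Property (8a) holds because (A) fails for $A_r$. For (8b), job $j$ was deleted under (A) from a superset of $A_r$. The last two properties restate the ordering rule.

### 3.3 The policy and its analysis

Put $b_r=16\alpha\tau_r$. Each machine follows this rule.

> If the machine is free at time $b_r$, *round $r$* takes place. The machine runs the unprocessed components of $A_r$ consecutively, in list order, but starts none after time $\frac32b_r$. It then waits for the next round.

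Fix a job $j\in J^k$. Below, "history" means what has been observed on this machine. The lengths of unstarted components are independent of it.

At the start of round $r$, let $Y$ be the total processing time of the unprocessed components of $A_r$. By (8a),

$$
E[Y\mid\text{history}]\le\beta\tau_r\le b_r/32.\tag{9}
$$

Call the round *successful* if $Y\le b_r/2$, or equivalently if its list is finished by time $\frac32b_r$. By Markov's inequality, each round is successful with conditional probability at least $1/2$.

**Claim 5.** *Suppose a round starts at time $\theta$, with $j$ on its list and unstarted. Then $E[C_j^k\mid\text{history}]\le3\theta$.*

*Proof.* Let $\theta_1=\theta,\theta_2,\dots$ be the starting times of the successive rounds, up to and including the first successful one. Set the later terms to zero. A successful round occurs almost surely, and $C_j^k\le\frac32\sum_a\theta_a$.

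If the round at $\theta_a$ is unsuccessful, then $\theta_a<2Y$. The machine is free by time $\theta_a+Y$, so $\theta_{a+1}\le2(\theta_a+Y)\le6Y$. By (9), the expectation of $\theta_{a+1}$ given the history at $\theta_a$ is at most $\theta_a/2$. Summing the geometric series proves the claim. ∎

Let $s$ be the least index with $T_j\le\tau_s$, so that $\tau_s\le2T_j$. Let $\mathcal S$ be the random set of jobs $i\preceq_kj$ that are started in rounds before round $s$. Define

$$
X=\sum_{i\in\mathcal S}P_i\mathbf 1\{P_i>\alpha T_j\}.
$$

**Claim 6.** $E[X]\le3\alpha x_j$.

*Proof.* Membership of $i$ in $\mathcal S$ is decided before anything is learned about $P_i$. Hence $E[X]=E[H_{\mathcal S}(\alpha T_j)]$.

Let $r_0$ be the least index with $j\in A_{r_0}$. All rounds before $r_0$ use only jobs of $A_{r_0-1}$. By (8b), they contribute at most $\alpha x_j$ to $H_{\mathcal S}(\alpha T_j)$ altogether.

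A round $r$ with $r_0\le r<s$ contributes only if it takes place while $j$ is unstarted. It then contributes at most $\alpha x_j$, by (8c). A successful such round completes $j$, so the expected number of these rounds is at most $2$. ∎

**Claim 7.** $E[(C_j^k-48\alpha T_j)^+]\le126\,\alpha x_j$.

*Proof.* Since $\frac32b_s\le48\alpha T_j$, it suffices to bound the expectation of $\xi=(C_j^k-\frac32b_s)^+$. Every start in a round before $s$ occurs by time $\frac34b_s$, and $\alpha T_j\le b_s/4$. We split the outcomes into three cases.

*Case 1: $j$ starts before time $b_s$.* Then $C_j^k\le\frac34b_s+\alpha T_j+X$, so $\xi\le X$.

*Case 2: $j$ does not start before $b_s$, and round $s$ does not take place.* A component of $\mathcal S$ is running at time $b_s$. Its length exceeds $b_s/4$, so it is counted in $X$. It ends by time $\frac34b_s+X\le4X$, and the next round starts by time $8X$. By Claim 5, this case contributes at most $24E[X\mathbf 1\{\text{Case 2}\}]$ to $E[\xi]$.

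By Claim 6, the first two cases together contribute at most $72\alpha x_j$.

*Case 3: round $s$ takes place with $j$ unstarted.* Let $V=\sum_{i\in A_s(j)}P_i$, including any components processed earlier. If $j$ starts in this round, then $\xi\le V\mathbf 1\{V>b_s/2\}$. Otherwise $V>b_s/2$, and the next round starts by time $2(b_s+V)\le6V$. By Claim 5, this case contributes at most $18E[V\mathbf 1\{V>b_s/2\}]$.

Write $V=V'+V''$, where $V'$ collects the terms that are at most $\beta\tau_s$. Since $V\le2\max(V',V'')$,

$$
V\mathbf 1\{V>b_s/2\}\le2V''+2V'\mathbf 1\{V'>b_s/4\}.
$$

By (8d), $E[V'']\le\beta x_j$. By (8a), $U=V'/(\beta\tau_s)$ is a sum of independent variables $U_i\in[0,1]$ with total mean at most $1$. The event $V'>b_s/4$ is the event $U>4\kappa$. Independence and Chernoff's bound give

$$
E[U\mathbf 1\{U>4\kappa\}]\le\sum_iE[U_i]\Pr(U-U_i>3\kappa)\le\Big(\frac e{3\kappa}\Big)^{3\kappa}\le\frac1D.
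$$

Therefore $E[V'\mathbf 1\{V'>b_s/4\}]\le\beta\tau_s/D\le2\beta x_j$. Case 3 thus contributes at most $18\cdot6\beta x_j\le54\alpha x_j$. ∎

We now combine the machines. By Claim 7 and (3),

$$
E[C_j]\le48\alpha T_j+\sum_{k\in M_j}E\big[(C_j^k-48\alpha T_j)^+\big]\le300\,\alpha T_j.
$$

Apply this to an optimal basic solution of (2). The index $r^*$ is polynomial in the input size, so all the lists are computed in polynomial time. With Claim 3 we obtain the following.

**Theorem 2.** *Suppose the processing times are independent, with explicitly given finite distributions, and every job has at most $D$ components. A deterministic polynomial time algorithm finds a policy of expected cost*

$$
O\!\left(\frac{\log D}{\log\log D}\right)\cdot\mathrm{OPT}.
$$

*During execution, each machine uses only its own lists, its own history and the clock.*

## 4 Limits on approximate solutions

The reduction places a cycle of conflicts on every machine. Each group of jobs on the cycle should precede the next group, which occasionally has a long component. Some group must give way, and this is cheap only if its jobs finish late anyway. The choice of late jobs is shared among the machines, and so becomes a covering problem. Encoding covering constraints by cycles goes back to the feedback set reductions of Karp (1972).

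Auxiliary symbols from Section 3 are reused here with new meanings.

A *projection game* is a bipartite multigraph with a map $\pi_e:[q]\to[q]$ on each edge $e=(v,u)$. A labelling satisfies $e$ if $\pi_e$ maps the label of the left vertex $v$ to the label of the right vertex $u$. The *value* of the game is the largest fraction of edges satisfied by a labelling. Smaller alphabets can be padded to size $q$ without changing the value. We use two known results.

- **(PG1)** For every fixed $\gamma<1$ and every sufficiently large constant $q$ that is a power of two, it is NP-hard to distinguish value at least $1/2$ from value at most $q^{-\gamma}$ (Minzer and Zheng, 2024, Theorem 1.3).
- **(PG2)** There is a constant $\gamma>0$ such that, for all large $q$, a 3-SAT formula of size $N$ can be transformed in time $N^{O(\log q)}$ into a game with the following property. The value is $1$ if the formula is satisfiable, and at most $q^{-\gamma}$ otherwise. This is the PCP theorem with parallel repetition (Raz, 1998).

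Fix $0<\gamma\le1$ and $0<\varepsilon<\gamma/2$. Throughout, $q$ is sufficiently large, and implied constants may depend on $\varepsilon$. A game is *good* if its value is at least $1/2$, and *bad* if its value is at most $q^{-\gamma}$. Put

$$
B=\lceil4/\varepsilon\rceil,\qquad r=\lceil2^{B+3}\ln q\rceil,\qquad K=qr,\qquad L=BK,\qquad\eta=q^{-4}.
$$

### 4.1 From games to clauses

There is a degree $d=q^{O(1)}$ such that, on any number of vertices, one can efficiently construct a $d$-regular multigraph whose transition matrix is within $\eta$ of the uniform averaging matrix in operator norm. Powers of constant degree expanders suffice (Hoory et al., 2006). We call these graphs *expanders*. For a stationary walk $X_1,\dots,X_h$ and functions $f_i$ with values in $[0,1]$, replacing one transition at a time gives

$$
\Big|E\prod_if_i(X_i)-\prod_iEf_i\Big|\le h\eta.\tag{10}
$$

**Regularising the game.** We use the degree reduction of Moshkovitz and Raz (2010). Replace a right vertex of degree $N'$ by $N'$ copies. Using an expander on $N'$ vertices, replace each of its edges by $d$ edges to copies, with the same left vertex and the same map.

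The value does not decrease. To bound the increase, fix a labelling. Let $a_c$ be the fraction of the old edges at this vertex that project to $c$, and $a'_c$ the fraction of its copies labelled $c$. The satisfied fraction of the new edges is at most

$$
\sum_c\big(a_ca'_c+\eta\sqrt{a_ca'_c}\big)\le\max_ca_c+\eta.
$$

So a bad game now has value at most $2q^{-\gamma}$. Let $U$ be the new set of right vertices. Each has degree $d$.

**Stars and clauses.** A *star* is a left vertex $v$ together with a walk $e_1,\dots,e_B$ in an expander on the edges at $v$. Write $e_b=(v,u_b)$. The star has one *term* for each $a\in[q]$, namely the tuple of pairs

$$
\big((u_1,\pi_{e_1}(a)),\dots,(u_B,\pi_{e_B}(a))\big).
$$

A *clause* is a walk of $r$ stars in an expander on the set of all stars. It has $K$ terms, which we index by $h\in\mathbb Z_K$. Write $(u_{hb},c_{hb})$ for pair $b$ of term $h$.

There are $|U|d^{B+r-1}$ clauses. In a uniformly random clause each star is uniform, its left vertex is distributed in proportion to degree, and each $u_{hb}$ is uniform on $U$.

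**Claim 8.**

*(i) If the game is good, there is a labelling of $U$ such that all but a fraction $q^{-3}$ of the clauses have a term whose pairs all agree with the labelling.*

*(ii) Suppose the game is bad. Let $f_1,\dots,f_B:U\times[q]\to[0,1]$ have average $f$, and suppose that $E_u\sum_cf(u,c)\le q^{\gamma-2\varepsilon}$. Then, over a uniformly random clause,*

$$
E\min\Big\{1,\ \sum_{h}\prod_{b}f_b(u_{hb},c_{hb})\Big\}\le\frac12.
$$

*Proof.* (i) Take a labelling that satisfies at least half the edges. By Jensen's inequality and (10), a fraction at least $2^{-B}-B\eta\ge2^{-B-1}$ of the stars have all their edges satisfied. Such a star has an agreeing term. By (10) again, the fraction of clauses with no such star is at most $\exp(-r2^{-B-1})+r\eta\le q^{-3}$.

(ii) At most a fraction $q^{-\varepsilon}$ of the right vertices have $\sum_cf(u,c)>q^{\gamma-\varepsilon}$. Label every other right vertex randomly, giving it label $c$ with probability at least $q^{\varepsilon-\gamma}f(u,c)$. Define

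$$
F(v)=\max_a\ E_{e=(v,u)}\,f(u,\pi_e(a)),
$$

and give $v$ a maximising label. The value is at most $2q^{-\gamma}$. Hence, with $v$ drawn in proportion to degree,

$$
E[F(v)]\le q^{-\varepsilon}+q^{\gamma-\varepsilon}\cdot2q^{-\gamma}=3q^{-\varepsilon}.
$$

So $F(v)\le q^{-\varepsilon/2}$ except with probability $3q^{-\varepsilon/2}$. For such a vertex $v$, apply (10) and the arithmetic–geometric mean inequality. The expected sum of the $q$ products of a random star at $v$ is at most $q(F(v)^B+B\eta)\le2/q$. Summing over the $r$ stars, the expectation in (ii) is at most $r(3q^{-\varepsilon/2}+2/q)\le1/2$. ∎

### 4.2 From clauses to vector jobs

Put $R=q^3$, $\Lambda=R^{2L}$ and $W=|U|L\Lambda$. Identify the *levels* $1,\dots,L$ with the pairs in $[B]\times\mathbb Z_K$ by any fixed bijection.

**Jobs.** For each $u\in U$, $c\in[q]$ and level $\ell$, create $n_\ell=\Lambda R^{-2\ell}$ *teams*, indexed by the residues modulo $n_\ell$. Each of these teams has $B$ numbered *squads*, and each squad has $R^\ell$ jobs of unit weight.

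**Machines.** Create one machine for each clause and each $(z,y)\in\mathbb Z_K^B\times\mathbb Z_\Lambda^B$. Thus

$$
m=|U|\,d^{B+r-1}(K\Lambda)^B.
$$

The machine has a *slot* $(h,b)$ for each $h\in\mathbb Z_K$ and $b\in[B]$. This slot has level $\ell_{hb}=(b,h+z_b)$. It is filled by the team of $(u_{hb},c_{hb},\ell_{hb})$ with index $y_b\bmod n_{\ell_{hb}}$.

Each machine therefore has exactly one team of each level. The jobs with a component on the machine are the jobs of these teams. Teams that fill no slot are discarded.

**Processing times.** Put $\lambda=qW/m$, and note that $\lambda\le1/\Lambda$. For every $b'$, we say that squad $b$ of the team in slot $(h+1,b')$ *threatens* slot $(h,b)$.

Suppose a squad of level $\ell'$ threatens a slot of level $\ell$. On that machine, each job of the squad independently has processing time

$$
\begin{cases}R^\ell&\text{with probability }\lambda R^{-2\ell-\ell'},\\ 0&\text{otherwise.}\end{cases}
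$$

The total expected processing time of the squad on that machine is $\lambda R^{-\ell}$.

**Size.** Since each $u_{hb}$ is uniform on $U$, the number of components of any job is at most

$$
Lm/|U|=Ld^{B+r-1}(K\Lambda)^B\le\Lambda^{B+1}=2^{O(q\log^2q)}.\tag{11}
$$

Here we used $\Lambda=q^{6Bqr}$. The construction takes time polynomial in the size of the game and in $\Lambda$.

**Claim 9.** *If the game is good, then $\mathrm{OPT}=O(W)$.*

*Proof.* Take the labelling of Claim 8(i). Call a team *chosen* if its pair $(u,c)$ agrees with the labelling. For a job $j$ of level $\ell$, put $t_j=R^\ell$ if its team is chosen, and $t_j=R^{\ell-1}$ otherwise. Then

$$
\sum_jt_j\le BW(1+q/R)\le2BW.
$$

Call a machine *covered* if its clause has a term $h$ that agrees with the labelling. On such a machine, process the teams term by term, in the cyclic order $h+1,h+2,\dots,h$. Every unchosen team then precedes all the squads that threaten its slot. On the other machines use any fixed order. No machine idles.

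Let $N_k$ be the number of nonzero processing times on machine $k$. Then

$$
C_j\le t_j\max_{k\in M_j}N_k+\sum_{k\in M_j}\sum_{i\preceq_kj}P_i^k\mathbf 1\{P_i^k>t_j\}.\tag{12}
$$

We have $E[N_k]\le BL\lambda\le\Lambda^{-1/2}$. With $a=2B+2$, independence gives

$$
E[(N_k-a)^+]\le E\binom{N_k}{a+1}\le(E[N_k])^{a+1}\le\Lambda^{-B-1}.
$$

By (11), $E[\max_{k\in M_j}N_k]\le a+1$. The first terms of (12) therefore sum to $O(W)$ in expectation.

For the second terms, consider one of the $BL$ squads on a machine, threatening a slot of level $\ell$. It contributes at most $\lambda R^{-\ell}$ in expectation to each job, and only to jobs with $t_j<R^\ell$. These jobs are of two kinds:

- jobs of level below $\ell$, of which the machine has at most $2BR^{\ell-1}$;
- the $BR^\ell$ jobs of the threatened team, if that team is unchosen.

On a covered machine, jobs of the second kind precede the squad and receive no contribution. At most a fraction $q^{-3}$ of the machines are uncovered. The total is thus at most

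$$
m\cdot BL\cdot\lambda\,(2B/R+Bq^{-3})=3B^2LW/q^2=O(W).\qquad∎
$$

For any outcome of any policy, define

$$
\Phi=\sum_j\Big(C_j+\sum_{k\in M_j}\sum_{i\preceq_kj}g_i^k(C_j)\Big).
$$

By Claim 2, $E[\Phi]$ is at most twice the expected cost of the policy. This lets us bound the cost of adaptive policies one outcome at a time.

**Claim 10.** *If the game is bad, then $\Phi\ge q^{\gamma-2\varepsilon}W/32$ in every outcome. Hence $\mathrm{OPT}\ge q^{\gamma-2\varepsilon}W/64$.*

*Proof.* Fix an outcome. A job of level $\ell$ is *late* if $C_j\ge R^\ell/2$. A team of level $\ell$ is *late* if it has at least $R^\ell/4$ late jobs. Discarded teams count as not late.

Let $f_b(u,c)$ be the fraction of late teams among those of $(u,c,\ell)$, averaged over the $K$ levels $\ell=(b,\cdot)$. Let $f$ be the average of the $f_b$. A late team has total completion time at least $R^{2\ell}/8$, so

$$
\sum_jC_j\ge\frac W8\,E_u\sum_cf(u,c).
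$$

We may therefore assume that $E_u\sum_cf(u,c)\le q^{\gamma-2\varepsilon}$.

Fix a clause and choose $(z,y)$ uniformly. The $B$ slots of term $h$ depend on different pairs $(z_b,y_b)$. Their teams are thus late independently, with probabilities $f_b(u_{hb},c_{hb})$. By Claim 8(ii), on at least half of the machines every term $h$ has a slot $(h,b_h)$ whose team is not late.

Consider such a machine. Let $G_h$ be squad $b_{h-1}$ of the team in slot $(h,b_h)$. Then $G_{h+1}$ threatens the slot containing $G_h$. Take a median job of each $G_h$ in the order used by the machine, and choose $h$ so that the median of $G_{h+1}$ is the earliest. Let $\ell$ be the level of $G_h$.

At least $R^\ell/2$ jobs of $G_h$ follow at least half of $G_{h+1}$. At least $R^\ell/4$ of these jobs are not late. For each such job $j$ and each $i\in G_{h+1}$, we have $g_i^k(C_j)\ge\mu_i^k/2$. Hence

$$
\sum_{i\preceq_kj}g_i^k(C_j)\ge\lambda R^{-\ell}/4.
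$$

The machine contributes at least $\lambda/16$ to $\Phi$. Summing over half of the machines gives $\Phi\ge m\lambda/32=qW/32$. ∎

### 4.3 The resulting bounds

Claims 9 and 10 separate good games from bad games by a factor $\Omega(q^{\gamma-2\varepsilon})$.

Given a large constant $D$, let $q$ be the largest power of two with $\Lambda^{B+1}\le D$. Then $q=(\log D)^{1-o(1)}$. Under (PG1), we can take $\gamma-2\varepsilon$ as close to $1$ as we wish.

Under (PG2), take $\varepsilon=\gamma/4$ and $q=\lceil\log N/(\log\log N)^2\rceil$. The scheduling instance has size $N^{O(\log\log N)}$, so $\log m\le q^{1+o(1)}$. The gap then exceeds $(\log m)^{\gamma/3}$ for large $N$. We have proved the following.

**Theorem 3.** *Consider instances with unit weights and independent processing times, each taking only the value zero and one positive value.*

*(i) For every $\varepsilon>0$ and every sufficiently large constant $D$, it is NP-hard to approximate OPT within $(\log D)^{1-\varepsilon}$ on such instances with at most $D$ components per job.*

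*(ii) There is a constant $c>0$ such that OPT cannot be approximated within $(\log m)^c$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

Part (i) also limits algorithms that make scheduling decisions without estimating OPT. Suppose a policy with ratio $(\log D)^{1-\varepsilon}$ could be computed and executed in polynomial time. Use the reduction with gap at least $(\log D)^{1-\varepsilon/2}$, simulate the policy once, and evaluate $\Phi$. For a bad game, $\Phi$ is never below the bound of Claim 10. For a good game and large $D$, it is below that bound with probability at least $2/3$, by Markov's inequality. Such a policy would therefore imply NP = RP.

## 5 Summary

Stochastic vector job scheduling has two quite different forms. If all machines must follow one fixed order, the deterministic factor $2$ carries over, up to an arbitrarily small sampling loss. Such an order can, however, cost $\Omega(m)$ times the optimum.

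For unrestricted policies and independent processing times, the approximation threshold is $(\log D)^{1-o(1)}$ unless P = NP. Both bounds rest on inequality (1). Added to Potts' formulation, it yields ratio $O(\log D/\log\log D)$ with no assumption on the variances and no communication between machines. Applied to the instances of Section 4, it shows that adaptivity cannot avoid a hard covering problem.

We have not optimised the constant in Theorem 2, which is large. The remaining factor $(\log D)^{o(1)}$ is open. So is the correct exponent when the ratio is measured by $m$ alone, where our bounds are $(\log m)^c$ and $O(\log m/\log\log m)$. Claim 2 uses independence between machines, so Theorem 2 does not cover correlated components.
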